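# Exact Learning Curves of Gaussian Radial Basis Function Networks for Nonlinear Time Series with Long Delay Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the time-averaged one-step prediction error of a regularized Gaussian radial basis function network (RBFN) trained on the $n$ overlapping delay vectors of the series it predicts. The order $p$ tends to infinity, the squared bandwidth is proportional to $p$, and the regularization parameter is fixed. The series is stationary, has summable cumulants, and satisfies a nondegeneracy condition. These assumptions cover nonlinear autoregressions with a bounded map and Gaussian noise. For $p^{\ell+\varepsilon}\le n\le p^{\ell+1-\varepsilon}$ and $\ell\ge1$, the error converges to that of the best polynomial predictor of degree $\ell$ based on the infinite past. For $n$ proportional to $p^\ell$ and $\ell\ge2$, we give the exact transition between consecutive levels. We also find the limit of generalized cross-validation (GCV) in both regimes. It equals the limiting error for uncorrelated series, but for correlated series GCV can select the worst parameter on a finite grid.**

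***Index Terms*—Generalized cross-validation, learning curves, nonlinear prediction, radial basis functions, random matrices, Volterra series.**

## I. Introduction

RADIAL basis function networks are used in forecasting because they can exploit structure that linear predictors miss. Yee and Haykin [1] report an average gain of 2.2 dB over adaptive linear prediction on speech. Their theory concerns a fixed input order and a shrinking bandwidth. Their experiments use 100 centers, orders $p$ between 10 and 50, a squared bandwidth of $p$ times the signal variance, and regularization chosen by GCV. This raises two questions. How much of the nonlinearity of a series can such a network learn from a given amount of data? Does GCV measure the resulting error?

For independent samples, much is known. Kernel matrices linearize when $n$ is proportional to $p$ [2]. On the sphere and the hypercube, kernel ridge regression with $p^\ell\ll n\ll p^{\ell+1}$ fits a polynomial of degree $\ell$, and the remaining terms of the kernel act as an extra ridge [3], [4]. The transitions at $n\asymp p^\ell$ are computed in [5], and [6] gives risk formulas under concentration assumptions on the kernel eigenfunctions. Anisotropic inputs are treated in [7], which gives a polynomial lower bound, and in [8], which covers the quadratic scale. Exact results for dependent samples [9], [10] concern linear models, and [9] shows that correlation can invalidate GCV. Prediction on the observed realization is studied for linear autoregressions of moderate order in [11].

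These results do not apply to a nonlinear autoregression. Neighboring inputs share all but one of their entries, each target reappears in later inputs, and the input law is not a product measure and has no known kernel eigenfunctions.

We obtain exact limits in this setting. As the sample grows, the network passes through the hierarchy of polynomial predictors of Masani and Wiener [12], gaining one degree for each power of $p$. The degrees not yet learned act as a ridge that *depends on frequency*. This dependence shapes the transitions and biases GCV. The idea of splitting the kernel by degree comes from [3]. We carry it out with the Wick polynomials of the series [13] and with counting arguments that allow for overlap.

## II. Regularized RBFNs and Polynomial Predictors

Let $\{X_t\}$ be strictly stationary, with mean zero and variance one. We assume the following throughout.

A.1) All moments are finite, and $\sum_{t_2,\dots,t_k}|\mathrm{cum}(X_0,X_{t_2},\dots,X_{t_k})|<\infty$ for each $k\ge 2$.

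A.2) For each $j\ge1$ there is $\eta_j>0$ such that, for every polynomial $P$ of degree at most $j$ in finitely many $X_t$, $\mathbb EP^2$ is at least $\eta_j$ times the sum of the squared coefficients of degree $j$.

*Proposition 1:* Condition A.2) holds for every stationary Markov process of finite order that has all moments and whose finite-dimensional laws have densities. After standardization, both conditions hold for the stationary *nonlinear autoregressive (NLAR)* process

$$X_t=f(X_{t-1},\dots,X_{t-d})+\xi_t \tag{1}$$

if $f$ is bounded and measurable and the $\xi_t$ are i.i.d. with all moments and a continuous positive density.

*Proof:* See Appendix C. □

Fix $\theta,\lambda>0$. Put $Z_t=(X_{t-1},\dots,X_{t-p})$ and

$$k(z,z')=e^{\theta}\exp\big(-\theta\|z-z'\|^2/2p\big).$$

The factor $e^\theta$ only rescales $\lambda$. The bandwidth of [1], with the true variance in place of its estimate, corresponds to $\theta=1$. With $K_n=[k(Z_s,Z_t)]_{s,t\le n}+\lambda I$ and $y=(X_1,\dots,X_n)^\top$, the prediction error and the GCV criterion are

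$$e_{n+1}=X_{n+1}-[k(Z_{n+1},Z_s)]_{s\le n}K_n^{-1}y,\qquad \mathrm{GCV}_n=\frac{n\,y^\top K_n^{-2}y}{(\operatorname{tr}K_n^{-1})^2}.$$

Thus one center is added at each step, as in the augmented network of [1].

For a function $\varphi$ of frequency, write $\langle\varphi\rangle=\int_{-\pi}^{\pi}\varphi\,d\omega/2\pi$ and $\mathcal G(\varphi)=\exp\langle\log\varphi\rangle$. Let $T(\varphi)$ be the Toeplitz matrix of its Fourier coefficients. Let $\gamma$ be the autocovariance of the series and $S$ its spectral density, with $\langle S\rangle=1$. For a given degree $\ell$, define the *effective ridge*

$$\Lambda=\lambda+\sum_{j>\ell}c_jS^{*j},\qquad c_j=\theta^j/j!,$$

where the convolution power $S^{*j}\ge0$ has Fourier coefficients $\gamma(t)^j$.

Let $\mathcal P_\ell$ be the $L^2$ closure of the mean-zero polynomials of degree at most $\ell$ in $X_{-1},X_{-2},\dots$, and put

$$\sigma_\ell^2=\min_{P\in\mathcal P_\ell}\mathbb E(X_0-P)^2 .$$

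In particular, $\sigma_1^2=\mathcal G(S)$ is the optimal linear prediction error.

## III. Prediction Using Regularized RBFNs

All limits are as $p\to\infty$, and random quantities converge in probability.

### A. Between Powers of the Order

*Theorem 1:* Assume A.1) and A.2). Fix an integer $\ell\ge1$, $\varepsilon>0$ and $b>1$. If $p^{\ell+\varepsilon}\le n\le p^{\ell+1-\varepsilon}$, then

$$\frac1{(b-1)n}\sum_{n<t\le bn}e_t^2\to\sigma_\ell^2,\qquad \mathrm{GCV}_n\to\frac{\sigma_\ell^2}{\mathcal G(\Lambda)\langle1/\Lambda\rangle}. \tag{2}$$

*Proof:* See Appendix A. □

The limiting error depends on neither $\theta$ nor $\lambda$. For $\ell=1$, the network gains nothing over optimal linear prediction, however nonlinear the series is.

### B. At Powers of the Order

Let $\ell\ge2$ and $a>0$. Put $\tau=\theta^\ell S(\omega_1)\cdots S(\omega_\ell)$. Let $\mathbb E_\omega$ denote the uniform average over frequencies with $\omega_1+\dots+\omega_\ell=\omega$ modulo $2\pi$. Define $x(\omega)$ as the unique positive solution of

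$$a=x\Lambda(\omega)+\frac1{\ell!}\mathbb E_\omega\frac{x\tau}{1+x\tau}, \tag{3}$$

and set

$$\kappa=\frac ax,\qquad D=\Lambda+\frac1{\ell!}\mathbb E_\omega\frac{\tau}{(1+x\tau)^2}.$$

Write the degree-$\ell$ part of a polynomial $P$ as $\sum_Iw(I)X_{-i_1}\cdots X_{-i_\ell}$ with $w$ symmetric, and put $|P|^2=\sum_Iw(I)^2$. By A.2), this seminorm extends continuously to $\mathcal P_\ell$. Let $S_P$ be the spectral density of the time shifts of $X_0-P$. The strongly convex problem

$$\mathcal J(a)=\min_{P\in\mathcal P_\ell}\big\{\langle xS_P\rangle+|P|^2/c_\ell\big\} \tag{4}$$

has a unique minimizer $P_*$. Write $S_*=S_{P_*}$ and

$$\mathcal E(a)=\mathcal G(\kappa)\Big\langle\frac{S_*}{D}\Big\rangle,\qquad \Gamma(a)=\frac{\langle S_*/(\kappa D)\rangle}{\langle1/\kappa\rangle^2}. \tag{5}$$

*Theorem 2:* Assume A.1) and A.2), and fix an integer $\ell\ge2$. For $0<a_0<a_1$,

$$p^{-\ell}\sum_{a_0p^\ell<t\le a_1p^\ell}e_t^2\to\int_{a_0}^{a_1}\mathcal E(a)\,da .$$

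If $n/p^\ell\to a\in(0,\infty)$, then $\mathrm{GCV}_n\to\Gamma(a)$.

*Proof:* See Appendix B. □

The cost of estimation enters through (3) and depends only on the power spectrum. The nonlinear dynamics enter only through (4). When $S\equiv1$, (3) is the scalar equation familiar from independent samples [5], [6].

Appendix A shows that, for continuous, positive, even $\varphi$,

$$\min_{P\in\mathcal P_\ell}\langle S_P/\varphi\rangle=\sigma_\ell^2/\mathcal G(\varphi). \tag{6}$$

Since $D\le\kappa$, it follows that $\mathcal E(a)\ge\sigma_\ell^2$. As $a\to\infty$, both $\kappa$ and $D$ tend to $\Lambda$ and the relative weight of the penalty in (4) vanishes, so $\mathcal E(a)\to\sigma_\ell^2$. As $a\to0$, both tend to $\Lambda+c_\ell S^{*\ell}$ and the penalty removes the top degree, so $\mathcal E(a)\to\sigma_{\ell-1}^2$. The curve therefore joins the levels of Theorem 1.

*Corollary 1:* For the NLAR process of Proposition 1 with $f$ not almost everywhere constant, the limiting errors $\sigma_\ell^2$ and $\mathcal E(a)$ strictly exceed the noise variance.

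*Proof:* Otherwise $f(X_{-1},\dots,X_{-d})$ would be an $L^2$ limit of polynomials of degree at most $\ell$. Given $(X_t)_{t<-d}$, it would then be a polynomial in $X_{-1},\dots,X_{-d}$. These variables have a positive conditional density, and a bounded polynomial is constant. □

By stationarity, $e_{m+1}$ has the law of the error of a fixed-size network with $m$ centers. The averages in both theorems are uniformly integrable by (7) below. The theorems therefore also give the mean-square error of fixed-size networks, averaged over the window length $m$.

## IV. Application to Generalized Cross-Validation

*Corollary 2:* Under A.1) and A.2), the following hold.

1) If the series is uncorrelated, the limit of GCV equals the limiting error in both theorems.
2) If it is correlated, the limit of GCV in Theorem 1 is strictly smaller than the limiting error.
3) Consider a correlated stationary Gaussian autoregression, $\ell\ge2$, and a finite grid of positive values of $\lambda$. If $n/p^\ell\to a$ with $a$ sufficiently large, then with probability tending to one GCV selects the grid value with the *largest* error $\mathcal E(a)$.

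*Proof:* If $S\equiv1$, then $\Lambda$, $\kappa$ and $D$ are constant, which gives 1).

A Taylor remainder of the exponential vanishes only at zero, so $\Lambda$ is nonconstant for a correlated series. Jensen's inequality then gives 2). The GCV limit in (2) is also strictly increasing in $\lambda$, since its logarithmic derivative is $\langle\Lambda^{-2}\rangle/\langle\Lambda^{-1}\rangle-\langle\Lambda^{-1}\rangle>0$.

For a Gaussian series, Wiener chaoses of different degrees are orthogonal at all lags. Hence $P_*$ is linear, and the Szegő–Kolmogorov theorem gives $S_*=\sigma_1^2\kappa/\mathcal G(\kappa)$. By (3) and (5),

$$\mathcal E(a)=\sigma_1^2\Big\langle\Big[1-\frac1{a\,\ell!}\mathbb E_\omega\Big(\frac{x\tau}{1+x\tau}\Big)^2\Big]^{-1}\Big\rangle .$$

This strictly decreases in $\lambda$, because $x$ does. On the other hand, $\Gamma(a)$ tends to the GCV limit in (2) as $a\to\infty$. For large $a$, GCV therefore selects the smallest grid value. □

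## V. Conclusion

For a class of stationary nonlinear series, we have identified the predictor to which a Gaussian RBFN on long delay vectors is equivalent in error, and we have computed the transitions between polynomial degrees. The same analysis gives the exact bias of GCV.

The results do not cover $n\asymp p$, or sample sizes $p^{\ell+o(1)}$ that are not proportional to $p^\ell$. They concern errors averaged over time or over window length. They do not address nonstationary signals such as speech.

## Appendix A: Proof of Theorem 1

Constants $C$ do not depend on $n$ or $p$, and "w.h.p." means with probability tending to one. Put

$$J_n=y^\top K_n^{-1}y,\qquad V_n=1/(K_n^{-1})_{nn}=\min_{\alpha_n=1}\alpha^\top K_n\alpha .$$

Block inversion gives the known identity [14]

$$e_n^2=V_n(J_n-J_{n-1}),\qquad V_n\le e^\theta+\lambda,\quad J_n\le\|y\|^2/\lambda. \tag{7}$$

It therefore suffices to find the limit of $J_n$ and a uniform limit for $V_t$.

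*Wick products* are defined by $:\!\emptyset\!:\,=1$ and

$$\prod_{i\in F}Y_i=\sum_{F'\subset F}:\!\prod_{i\in F'}Y_i\!:\ \mathbb E\prod_{i\in F\setminus F'}Y_i. \tag{8}$$

We use the *diagram formula* [13]. The expectation of a product of Wick monomials is a sum over those partitions of their variables in which no block lies inside one monomial. Each partition contributes the product of the joint cumulants of its blocks. If the monomials are grouped into factors and each factor is centered, inclusion–exclusion also removes the partitions in which some factor is a union of blocks.

Call the time differences within blocks *offsets*. By A.1), the cumulant weights are absolutely summable over the offsets. To bound a sum over times and lags, it thus suffices to fix the partition and the offsets and to count the solutions of the resulting linear equations, uniformly in the offsets.

When monomials are listed in order, a block is *opened* by the first monomial that meets it. A monomial is *fresh* if it meets no block opened earlier.

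For $I=(i_1,\dots,i_j)$, put $M(t,I)=\,:\!X_{t-i_1}\cdots X_{t-i_j}\!:$. Let $\Phi_j$ be the matrix of these entries for $t\le n$ and $I\in\{1,\dots,p\}^j$. Put $\Phi=[\Phi_0,\dots,\Phi_\ell]$ and $A_j=p^{-j}\Phi_j\Phi_j^\top$.

*Lemma 1:* Let $P=\sum_{j\le m}\sum_Iw_j(I)M(0,I)$, with each $w_j$ symmetric and finitely supported. Then $C^{-1}\|w\|\le\|P\|_2\le\|P\|_k\le C\|w\|$ for even $k\ge2$, where $C$ depends only on $m$, $k$ and the series.

*Proof:* For the upper bound, take $P$ of a single degree and expand $\mathbb EP^k$. Fix the partition and the offsets. The position of each block occurs in at least two copies of $w$. Sum over the positions one at a time, using $\sum_s\prod_v|f_v(s)|\le\prod_v\|f_v\|_2$ for two or more factors. The result is at most $\|w\|^k$.

Condition A.2) gives $\|w_m\|\le C\|P\|_2$. Subtract the top Wick term and use induction on $m$. □

Consequently, polynomially many polynomials of bounded degree with $L^2$ norms at most $\eta$ are w.h.p. all bounded by $\eta p^\delta$, for any $\delta>0$.

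*Lemma 2:* Let $n\ge p^{\ell+\varepsilon}$, $\hat\Sigma=\Phi^\top\Phi/n$ and $\Sigma=\mathbb E\hat\Sigma$. Then $\|\hat\Sigma-\Sigma\|\le p^{-\varepsilon/4}$ w.h.p. Hence $n^{-1}\sum_{t\le n}P(Z_t)^2=(1+o(1))\mathbb EP^2$, uniformly over polynomials of degree at most $\ell$.

*Proof:* The row of $\hat\Sigma-\Sigma$ of degree zero has expected squared norm $O(p^\ell/n)$, because $s$, $I$ and the offsets determine $t$ in $\mathbb EM(s,I)M(t,I)$. Delete this row and column, and expand the expected trace of an even power $k$.

Factor $h$ is the centered product of a left monomial $M(t_h,I_{h-1})$ and a right monomial $M(t_h,I_h)$. The blocks join the factors into components, each with at least two factors. Choose $I_0$ in $O(p^\ell)$ ways and proceed from left to right.

Consider a component with $m$ factors and $u$ fresh left monomials, in which right monomials open $\rho$ blocks. Its first time has $n$ choices. The time of each other fresh left monomial has $O(p)$ choices, by connectedness, and the remaining times are determined. Its lags have at most $p^\rho$ choices. We claim that

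$$u-1+\rho\le\ell(m-1).$$

For $u=1$, this holds because the last right monomial opens nothing. For $u\ge2$, note that there are at least $u+\rho$ blocks, and each contains a variable later than its opening monomial. At most $\ell(m-u)$ such variables lie in left monomials, and at most $\ell m-\rho$ lie in right ones. Thus $u+\rho\le\ell m-(\ell-1)u/2$, which proves the claim.

With $c\le k/2$ components, the normalized count is at most $Cp^\ell(p^\ell/n)^{k-c}\le Cp^{\ell-\varepsilon k/2}$. Apply Markov's inequality with $k$ large. The last assertion follows from Lemma 1. □

*Lemma 3:* If $j\ge2$ and $n\le p^{j-\varepsilon}$, then $\|A_j-T(S^{*j})\|\to0$.

*Proof:* In $\mathbb E(A_j)_{st}$, the pairing of corresponding lags contributes $\gamma(s-t)^j$. Fix $s$ and the offsets. Any other partition determines $t$ from $I$ and imposes a nontrivial equation on $I$. Hence $\mathbb EA_j-T(S^{*j})$ has absolute row sums $O(1/p)$.

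Expand $\mathbb E\operatorname{tr}(A_j-\mathbb EA_j)^k$ for even $k$. Factor $h$ has left monomial $M(t_{h-1},I_h)$ and right monomial $M(t_h,I_h)$. Drop the condition $t_k=t_0$. We count the solutions in two ways.

*First count.* Put two variables in the same *class* if the linear equations force their time difference to be constant. Each class meets at least two monomials. Both monomials of factor $h$ meet the same number $j_h\le j$ of classes. Hence there are at most $\sum_hj_h$ classes.

Let $U$ be the set of $h$ whose right monomial opens all of its classes, and put $u=|U|$. Let $\rho$ be the number of classes opened by left monomials. A solution is determined by $t_0$, the times $t_h$ with $h\in U$, and one lag for each of these $\rho$ classes. The count is therefore at most

$$n^{1+u}p^\rho,\qquad\text{where }\ \rho\le\sum_{h\notin U}j_h. \tag{9}$$

This is at most $np^{jk-\varepsilon u}$.

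*Second count.* Once $t_0$ and $(t_h)_{h\in U}$ are chosen, each block position lies in a known interval of length $O(p)$. These positions determine the solution. If $m$ factors meet a block of size three or more, there are at most $jk-m/6$ blocks.

Each of the other $k-m$ factors has a pair that leaves it. The time difference between its corresponding left and right variables is the same for every lag. As $j\ge2$, this gives an equation in which the position of that pair occurs exactly once. Each pair occurs in at most two of these equations, so their rank is at least $(k-m)/2$. The count is thus at most $Cn^{1+u}p^{jk-k/6}$.

We may assume $\varepsilon\le1$. Use the first count if $u\ge k/(12j)$ and the second otherwise. The expected trace is at most $Cnp^{-\varepsilon k/(12j)}$, and we take $k$ large. □

*Lemma 4:* Let $\ell\ge1$, $n\le p^{\ell+1-\varepsilon}$ and

$$K^0=T(\Lambda)+\sum_{j\le\ell}c_jA_j .$$

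There is a diagonal matrix $\Delta$ with $\|\Delta-I\|\to0$ such that, for every $\delta>0$, w.h.p.

$$(1-\delta)K^0\preceq\Delta^{-1}K_n\Delta^{-1}\preceq(1+\delta)K^0 .$$

*Proof:* Put $H_{st}=Z_s^\top Z_t/p$. By A.1), its variance is $O(1/p)$ uniformly in $s$ and $t$. By Lemma 1, w.h.p. $|H_{st}-\gamma(s-t)|\le p^{-1/3}$ for all $s,t\le n$. With $\Delta_{tt}=\exp(\theta(1-H_{tt})/2)$,

$$\Delta^{-1}K_n\Delta^{-1}=[\exp(\theta H_{st})]+\lambda\Delta^{-2}.$$

Split the exponential series after degree $N=3\ell+3$. By the mean value theorem, the tail differs from $T(\sum_{j>N}c_jS^{*j})$ by a matrix whose absolute row sums are at most $Cp^{-1/3}(\sum_t|\gamma(t)|+np^{-N/3})\to0$.

The initial part is the Gram matrix of the vectors $(\sqrt{c_m}\,p^{-m/2}Z_t^{\otimes m})_{m\le N}$. By (8),

$$Z_t^{\otimes m}=\sum_{j\le m}\binom mj\operatorname{Sym}\big(:\!Z_t^{\otimes j}\!:\otimes\ \mathbb EZ_t^{\otimes(m-j)}\big).$$

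The tensor $\mathbb EZ_t^{\otimes i}$ is a sum of products of at most $i/2$ cumulant tensors, each of squared norm $O(p)$. Its norm is therefore $O(p^{i/4})$. It follows that these vectors are the images of $(\sqrt{c_j}\,p^{-j/2}:\!Z_t^{\otimes j}\!:)_{j\le N}$ under a single linear map within $O(p^{-1/4})$ of the identity. Their Gram matrix lies between the matrices $(1\pm o(1))\sum_{j\le N}c_jA_j$.

Now apply Lemma 3 for $\ell<j\le N$, and use $K^0\succeq\lambda I$. □

The inequalities pass to principal submatrices. We may therefore replace $K_n$ by $K^0$ in computing the limits of $J_n/n$, of $\operatorname{tr}K_n^{-1}/n$, and of $V_t$ uniformly in $t$. After this replacement,

$$J_n=\min_w\Big\{(y-\Phi w)^\top T(\Lambda)^{-1}(y-\Phi w)+\sum_{j\le\ell}p^j\|w_j\|^2/c_j\Big\}. \tag{10}$$

*Main Proof:* By the Weierstrass and Fejér–Riesz theorems, any continuous, positive, even function is a uniform limit of functions $v/|W|^2$. Here $W$ is a real polynomial filter with constant term one and no zeros in the closed unit disc, and $v=\mathcal G(v/|W|^2)$.

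Both $W$ and $W^{-1}$ are causal and summable. Since $\ell\ge1$, they map the set of residuals $X_0-P$, $P\in\mathcal P_\ell$, onto itself. This proves (6). By monotonicity in the matrix order, we may also assume that $\Lambda=v/|W|^2$, with $W$ of degree $L$. Then, for any vector $r$,

$$r^\top T(\Lambda)^{-1}r=v^{-1}\sum_{t>L}(Wr)_t^2+Q(r_1,\dots,r_L),$$

where $Q$ is a fixed nonnegative quadratic form.

For $r=y-\Phi w$, the quantity $(Wr)_t$ is $X_t$ minus a polynomial of degree at most $\ell$ in the previous $p+L$ values. Lemma 2, applied at order $p+L+1$, gives $J_n/n\ge\sigma_\ell^2/v-o(1)$. Conversely, insert in (10) a fixed polynomial that nearly attains (6). Its penalty is $O(p^\ell)=o(n)$. Hence

$$J_n/n\to\sigma_\ell^2/\mathcal G(\Lambda). \tag{11}$$

Since $K^0\succeq T(\Lambda)$, we have $V_t\ge v$. For $n<t\le bn$, let $\alpha$ carry the coefficients of $W$ at times $t,\dots,t-L$, so that $\alpha^\top T(\Lambda)\alpha=v$. By Lemma 1, w.h.p. $\|\Phi^\top\alpha\|^2\le p^{\ell+\varepsilon/2}$ for all these $t$. By Lemmas 1 and 2, there is $\alpha'$ supported on the first $n$ times such that $\Phi^\top\alpha'=\Phi^\top\alpha$ and $\|\alpha'\|^2\le Cp^{\ell+\varepsilon/2}/n$. The trial vector $\alpha-\alpha'$ shows that $V_t\le v+o(1)$ uniformly. With (7) and (11), this proves the first limit in (2).

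The matrix $K^0-T(\Lambda)$ has rank $o(n)$, so Szegő's theorem gives $\operatorname{tr}K_n^{-1}/n\to\langle1/\Lambda\rangle$. The original $J_n$ is convex in $\lambda$, with derivative $-y^\top K_n^{-2}y$. We may therefore differentiate (11), which gives the second limit. □

## Appendix B: Proof of Theorem 2

Let $n/p^\ell\to a$. By Lemma 4, we again work with $K^0$. Call a column of $\Phi_\ell$ a *bulk* column if its largest lag exceeds $\sqrt p$. Let $\Phi_{\rm b}$ consist of these columns, and let $\Psi$ consist of all other columns of $\Phi$. Put

$$B=T(\Lambda)+c_\ell p^{-\ell}\Phi_{\rm b}\Phi_{\rm b}^\top .$$

Replace $\lambda$ by $\lambda+z$ in (3) and put $G=1/\kappa$. Then

$$\frac1G=z+\Lambda+\frac1{\ell!}\mathbb E_\omega\frac{\tau}{1+a\tau G}. \tag{12}$$

This is the Marchenko–Pastur equation [15], shifted by $\Lambda(\omega)$. Its solution is $G=\int(s+z)^{-1}d\nu_\omega(s)$, where the probability measures $\nu_\omega$ are supported in a common interval $[\lambda,C]$. For a polynomial $q$, put $\bar q(\omega)=\int q\,d\nu_\omega$. We write $\varphi R$ for a process $R$ passed through the filter with transfer function $\varphi$.

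*Lemma 5:* Let $R_t$ be a fixed mean-zero polynomial in $X_t,\dots,X_{t-L}$, with spectral density $S_R$, and put $r=(R_t)_{t\le n}$. Let $\iota_n$ be the last unit vector. For each polynomial $q$, the following hold, with constants locally uniform in $a$.

1) $r^\top q(B)r/n\to\langle\bar qS_R\rangle$ and $\operatorname{tr}q(B)/n\to\langle\bar q\rangle$.
2) The vector $g=p^{-\ell}\Psi^\top q(B)r$ satisfies $\mathbb E\|g-\mathbb Eg\|^2=O(1/p)$, and its coordinate of degree zero has second moment $O(1/p)$. Moreover, $\mathbb Eg$ converges in Euclidean norm to the sequence $\bar g(I)=a\,\mathbb E[M(0,I)(\bar qR)_0]$.
3) Both $\operatorname{Var}q(B)_{nn}$ and $p^{-\ell}\mathbb E\|\Psi^\top q(B)\iota_n\|^2$ are $O(1/p)$. Moreover, $\mathbb Eq(B)_{nn}\to\int q\,d\nu'$, where $\nu'$ is supported in $[\lambda,C]$ and $\int s^{-1}d\nu'=1/\mathcal G(\kappa)$.

*Proof:* Each quantity expands into chains of $k$ factors, as in Lemma 3. A factor comes from $p^{-\ell}\Phi_{\rm b}\Phi_{\rm b}^\top$ or from $p^{-\ell}\Psi\Psi^\top$. The time steps made by $T(\Lambda)$ have summable weights, and we fix them together with the offsets.

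A *free* chain begins and ends with a nonempty Wick monomial of $R$, which meets one class. Its normal size is $np^{\ell k}$. A *pinned* chain begins and ends at one prescribed time, with empty end monomials. Its normal size is $p^{\ell k}$. Call a partition *negligible* if its count is $O(1/p)$ times the normal size, uniformly in the offsets.

*Step 1: Equality in the count.* Since $n\asymp p^\ell$, the argument for (9) bounds every count by a constant times the normal size. A factor $p$ is lost unless all of the following hold:

- every class meets exactly two monomials;
- right monomials outside $U$ open no class;
- $j_h=\ell$ for every $h\notin U$.

Apply this argument also from right to left. In a nonnegligible partition, each monomial then either opens all of its classes or closes all of them. A factor with $j_h<\ell$ has a closing left monomial and an opening right monomial. Call such a factor *narrow*, and call the others *wide*.

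The parameters in (9) are the initial time of a free chain, the times of the opening right monomials, and the $\ell$ lags of each opening left monomial. A partition is negligible if it imposes a nontrivial equation on these parameters. It is also negligible if it confines a time parameter to an interval of length $O(p)$ given the others, because $p/n=O(1/p)$.

*Step 2: Nesting.* Cut the chain between the two monomials of every narrow factor. Each segment consists of an initial monomial, wide factors, and a final closing monomial. The initial monomial has fewer than $\ell$ classes.

Read a segment from left to right, keeping the unclosed monomials in a stack with the initial monomial at the bottom. Regard the initial monomial as a right monomial. We claim that each wide closing monomial closes exactly the top of the stack, and that the following two properties persist.

a) After a right monomial, the top is a right monomial whose time differs from the current time by a constant.

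b) After a wide left monomial, the top is a left monomial whose lags equal the current lags, up to order and additive constants.

Opening monomials clearly preserve these properties. A closing left monomial lies within distance $p$ of the current time. By Step 1, it can meet only unclosed classes attached to the same time parameter, and these are the classes of the top. If it is wide, it closes all $\ell$ of them and inherits their lags. The top was then not the bottom, and b) follows.

Now consider a closing right monomial. By b), the time differences between its variables are differences of lag parameters of the top, up to constants. These parameters occur in no other unclosed class. Since $\ell\ge2$, a nontrivial equation results unless each variable closes the corresponding class of the top. The time then returns to that of the top, up to a constant, and a) follows.

The final monomial also meets only the top. Hence no segment closes a class of an earlier segment, and every segment must close all of its own classes. Its wide monomials are therefore matched in nested pairs, by blocks of size two. Its final monomial meets exactly the classes of its initial monomial.

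*Step 3: Consequences.* In a free chain, it follows inductively that every narrow factor has one class and that its lags are determined by the offsets. A narrow factor thus cannot have degree zero. If it is a bulk factor, its fixed lags eventually lie below $\sqrt p$, so it contributes $o(1)$ by dominated convergence over the offsets. A wide factor from $\Psi$ is negligible, because its lags have only $p^{\ell/2}$ values.

A pinned chain has no narrow factor. Otherwise its last segment would tie a time parameter to the prescribed final time. This proves the bound on $\Psi^\top q(B)\iota_n$.

A variance is a sum over the partitions that link two halves of a doubled chain. For $g$, the halves are separated by a factor from $\Psi$. For $r^\top q(B)r/n$, they are separated by $rr^\top/n$, which acts as a narrow factor. In both cases, Step 2 shows that linking partitions are negligible. For a diagonal entry, the time at the junction is prescribed. By a), the stack is then at its bottom, so linking partitions are again negligible. This proves all the $O(1/p)$ bounds.

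*Step 4: Summation.* For a nested partition and fixed offsets, all but a vanishing fraction of the parameter values give solutions. We sum these partitions in the expansion of $(z+B)^{-1}$ in powers of $1/z$. Their total absolute weight at order $k$ is at most $C^k$, so the series of limits converges for large $z$.

Call an opening left monomial, its matching right monomial, and everything between them an *arch*. The total weight of the arches from time $s$ to time $t$ depends only on $s-t$. Let $F(\omega)$ be its symbol, with the sign chosen so that arches add to $T(\Lambda)$. Away from the ends of the sample, sequences of arches and Toeplitz steps sum to the symbol $G=1/(z+\Lambda+F)$.

An arch contains $m\ge0$ successive detours. Each consists of an opening right monomial at a new time, a walk of weight $G$, and a closing left monomial. The new time contributes $n/p^\ell\to a$, and there are $\ell!$ pairings. A detour acts on the lags by convolution on $\mathbb Z^\ell$, with symbol

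$$-a\,c_\ell\,\ell!\;G(\omega_1+\dots+\omega_\ell)\prod_iS(\omega_i)=-a\tau G .$$

By Step 2, exactly one pairing closes the arch. It contributes $c_\ell\prod_iS(\omega_i)=\tau/\ell!$. Hence

$$F(\omega)=\frac1{\ell!}\mathbb E_\omega\sum_{m\ge0}\tau(-a\tau G)^m,$$

and $G$ satisfies (12).

The partitions between the two end monomials of a segment sum to their covariance. This proves 1), the convergence of each coordinate of $\mathbb Eg$, and $\mathbb E\|g\|^2\to\|\bar g\|^2$. Statement 2) follows.

For a chain pinned at $n$, the outermost walk is restricted to a half-line. Its sum is the corner entry of the inverse Toeplitz operator with symbol $1/G$. By the Szegő–Kolmogorov theorem, this equals $\mathcal G(G)$. The limiting moments therefore define a compactly supported measure $\nu'$ with transform $\mathcal G(G)$ for large $z$. Analytic continuation to $z=0$ completes 3). □

Convergence of moments to a compactly supported measure implies weak convergence. Since $B\succeq\lambda I$, statement 1) also holds with $B^{-1}$ in place of $q(B)$ and $1/\kappa$ in place of $\bar q$.

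*Lemma 6:* For $\Phi'=[\Phi_1,\dots,\Phi_{\ell-1}]$, we have $\|\mathbb E\,\Phi'^\top A_\ell\Phi'\|\le Cn$.

*Proof:* We bound the absolute sum of row $I$. The monomials are $M(t_0,I)$, $M(t_0,I_1)$, $M(t_1,I_1)$ and $M(t_1,I')$. We need a count of $O(np^\ell)$. The last monomial opens no block, so the other indices determine $I'$.

If the third monomial is not fresh, then $t_0$ and $I_1$ determine $t_1$, as required. Otherwise, suppose that the second monomial opens $\rho$ blocks. The last monomial meets these blocks and at least one more, so $\rho\le\ell-2$. If $\rho=0$, the count is at most $n^2$. If $\rho\ge1$, then $t_1$ has $O(p)$ choices and the count is $O(np^{\rho+1})$. □

*Main Proof:* Let $\Pi$ be the orthogonal projection onto the span of the columns of degree below $\ell$. On the kernel of $\Pi$, the quadratic form of $K^0$ equals that of

$$K^1=T(\Lambda)+c_\ell A_\ell=B+c_\ell p^{-\ell}\Psi_\ell\Psi_\ell^\top,$$

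where $\Psi_\ell$ is the part of $\Psi$ of degree $\ell$. Lemma 2, applied to $\lceil p^{\ell+1/8}\rceil$ rows, gives $\|K^1\|\le Cp^{1/8}$ w.h.p. We use the inequality

$$h^\top(K^0)^{-1}h\ge2h^\top\tilde\alpha-\tilde\alpha^\top K^1\tilde\alpha,\qquad\tilde\alpha=(I-\Pi)\alpha, \tag{13}$$

which holds for all vectors $h$ and $\alpha$.

*1) The limit of $V_t$.* By Lemma 1, the $O(1/p)$ bounds in Lemma 5, part 3), give simultaneous control over all sample sizes $t\in[a_0p^\ell,a_1p^\ell]$. The means converge along every sequence for which $t/p^\ell$ converges. Hence $(B^{-1})_{tt}-1/\mathcal G(\kappa)\to0$ uniformly, with $\kappa$ evaluated at $a=t/p^\ell$. Since $K^0\succeq B$, we obtain $V_t\ge\mathcal G(\kappa)-o(1)$.

For the reverse bound, take $h=\iota_t$ and $\alpha=q(B)\iota_t$ in (13). Uniformly in $t$, w.h.p. $p^{-\ell}\|\Psi^\top\alpha\|^2\le p^{-1/2}$. Lemmas 1 and 2 at degree $\ell-1$ then give $\|\Pi\alpha\|^2\le Cp^{-1/2}$. Therefore

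$$1/V_t\ge\int\big(2q(s)-sq(s)^2\big)d\nu'(s)-o(1).$$

Let $q$ approach $1/s$ uniformly on $[\lambda,C]$. This proves $V_t-\mathcal G(\kappa)\to0$ uniformly.

*2) The limit of $J_n$.* Take a fixed mean-zero polynomial $P$ near $P_*$, with Wick coefficients $w$. Let $R$ be its residual process, so that $y=r+\Psi w$ for large $p$. Then

$$p^{-\ell}J_n\le p^{-\ell}r^\top B^{-1}r+\sum_jp^{j-\ell}\|w_j\|^2/c_j\to\langle xS_P\rangle+|P|^2/c_\ell .$$

Thus $p^{-\ell}J_n\le\mathcal J(a)+o(1)$.

For the lower bound, take $h=y$ and $\alpha=q(B)r$. Let $w^*$ and $R^*$ correspond to $P_*$. The first-order conditions for (4) say that $g^*(I)=\mathbb E[M(0,I)(xR^*)_0]$ vanishes in degrees below $\ell$ and equals $w^*_\ell/c_\ell$ in degree $\ell$. By Lemma 1, $\bar g\to g^*$ as $P\to P_*$ and $q\to1/s$. We have

$$p^{-\ell}(2y^\top\alpha-\alpha^\top K^1\alpha)=p^{-\ell}r^\top\big(2q(B)-Bq(B)^2\big)r+2w^\top g-c_\ell\|g_\ell\|^2 .$$

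By Lemma 5, the limit of the right side can be made arbitrarily close to $\langle xS_*\rangle+|P_*|^2/c_\ell=\mathcal J(a)$.

It remains to control $\Pi\alpha$. Let $g_<$ be the part of $g$ of degree below $\ell$. Apply Lemma 2 at degree $\ell-1$ with $\varepsilon=1/2$, taking inverses on symmetric tensors. The coefficient vector of $\Pi\alpha$ is $(p^\ell/n)\hat\Sigma^{-1}g_<$. By Lemma 5, part 2), it lies within $O_P(p^{-1/8})$ of a deterministic vector $v$ with no constant coordinate and with $\limsup\|v\|\le C\|\bar g_<\|$. Hence

$$(\Pi\alpha)^\top K^1\Pi\alpha\le2(\Phi'v)^\top K^1\Phi'v+O_P(np^{-1/8}).$$

By Lemmas 1 and 6, the first term has mean at most $Cn\|v\|^2$. The norm $\|\bar g_<\|$ can be made arbitrarily small. By Markov's and the Cauchy–Schwarz inequalities, replacing $\alpha$ by $\tilde\alpha$ then changes the right side of (13) by an arbitrarily small multiple of $n$, with probability arbitrarily close to one. Thus $p^{-\ell}J_n\to\mathcal J(a)$.

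*3) Conclusion.* Equation (3) gives $\partial_ax=1/D$ and $\partial_\lambda x=-x/D$. Differentiating the strongly convex minimum (4) gives

$$\partial_a\mathcal J=\langle S_*/D\rangle,\qquad-\partial_\lambda\mathcal J=a\langle S_*/(\kappa D)\rangle .$$

Since $J_t$ is nondecreasing and $V_t$ converges uniformly, (7) shows that the normalized sum of squared errors tends to $\int\mathcal G(\kappa)\,d\mathcal J=\int\mathcal E(a)\,da$.

Finally, $K^0-B$ has rank $o(n)$, so $\operatorname{tr}K_n^{-1}/n\to\langle1/\kappa\rangle$. Convexity in $\lambda$ gives $y^\top K_n^{-2}y/n\to\langle S_*/(\kappa D)\rangle$. Hence $\mathrm{GCV}_n\to\Gamma(a)$. □

## Appendix C: Proof of Proposition 1

Let the Markov order be $d$ and fix $j$. Divide time into periods of length $2jd$, and condition on the first $d$ values of every period. The remaining intervals are conditionally independent, and each has a conditional density almost surely.

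In one interval, project a homogeneous polynomial of degree $i\le j$ onto the orthogonal complement of the polynomials of lower degree. Its squared conditional norm is at least $\zeta$ times the sum of its squared coefficients. Here $\zeta\in(0,1]$ is random, with the same law in every interval.

Tensor products of these complements with different degree patterns are orthogonal. A pattern of total degree $j$ receives contributions only from the monomials with that pattern. Hence the conditional mean of $P^2$ is at least $\sum_\mu a_\mu^2\prod\zeta$. The sum is over the monomials $\mu$ of degree $j$ that avoid the conditioned times, $a_\mu$ is the coefficient of $\mu$, and the product is over the at most $j$ intervals that $\mu$ meets.

Choose $\zeta_0>0$ with $\Pr(\zeta<\zeta_0)\le1/(2j)$. Each product then has mean at least $\zeta_0^j/2$. Each monomial avoids the conditioned times for at least half of the shifts of the periodic pattern. Averaging over shifts gives A.2), with $\eta_j=\zeta_0^j/4$.

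For (1), the $d$-step transition density is bounded below on a cube, uniformly in the starting state. The chain therefore satisfies Doeblin's condition and is geometrically mixing, and all its moments are finite. Split the ordered arguments of a cumulant at their largest gap. The cumulant would vanish if the two groups were independent, so the covariance inequality for mixing sequences [16] makes it exponentially small in that gap. This gives A.1). □
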